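# Second order conditions and small delays in bang–bang control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study free-endpoint problems with a scalar control appearing linearly and a small state delay $r$. Second order sufficient conditions do not protect the switching structure against such a delay. The perturbed structure is governed by one scalar function $G$ along the undelayed extremal. A switching at which the switching function has speed $D>0$ persists if $G>-D$. If $G<-D$, it splits into exactly $N$ switchings, where $N$ is the largest odd integer below $\pi/(2\arcsin(D/2|G|))$, provided this quotient is not an odd integer. On compact parts of an interior singular arc with $G\ne0$ and the strict Kelley condition, the minimizers become bang–bang. For $G<0$, the squared lengths of two consecutive arcs add up asymptotically to $r^2$. For $G>0$, the lengths are explicit multiples of $r^{2/3}$ to leading order. We also give quadratic conditions for nonresonant delayed bang–bang controls and compute the derivative of the optimal value at $r=0$.

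## 1. Introduction

Second order sufficient conditions (SSC) for bang–bang controls were established by Milyutin, Osmolovskii (1998) and Agrachev, Stefani, Zezza (2002). Maurer, Osmolovskii (2003) put them in a numerically verifiable form; see also Osmolovskii, Maurer (2012). The conditions require that the switching function cross zero with positive speed $D$ and that a quadratic form in the switching times be positive definite. They are the basis of sensitivity analysis. Under SSC, a small smooth change of the data moves the switching points but preserves their number, see Kim, Maurer (2003) and Felgenhauer, Poggiolini, Stefani (2009).

A neglected time lag is one of the most common modelling errors. The minimum principle and numerical methods for delayed problems are treated in Göllmann, Kern, Maurer (2009) and Boccia, Vinter (2017). Sufficient conditions are surveyed in Lemos-Paião, Silva, Torres (2020), and expansions in a small delay for regular problems go back to Sannuti, Reddy (1973). The reduction of Guinn (1976) gives an undelayed problem with several controls, and the condition of Goh (1966) is then an obstruction to long singular arcs. However, the dimension of that problem tends to infinity as $r\to0$, and the obstruction does not say what replaces a singular arc. We know of no earlier description of the optimal switching structure in this limit.

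The purpose of this paper is to give such a description, for a scalar control and a free endpoint. Let $b$ be the coefficient of the control, $b_y$ its derivative with respect to the delayed state, and $\psi$ the adjoint variable. The decisive quantity is $G=\psi b_yb$. It is evaluated along the undelayed extremal but does not occur in its SSC.

A regular switching survives if $D+G>0$. If $D+G<0$, every sufficiently small delay splits it into $3,5,7,\dots$ switchings. The number changes at the ratios $D/|G|=2\sin(\pi/2N)$, $N=3,5,\dots$, and for all other ratios we find the number and the limiting distances. An interior singular arc with the strict Kelley condition is replaced, away from its ends and from zeros of $G$, by a strictly bang–bang control with explicit local period. The bang–bang property is a conclusion here: minimization is over all measurable controls.

Several tools have precedents. The proof of Theorem 3.1 adapts a familiar concentration argument, cf. Christof, Wachsmuth (2018). Step 3 of Proposition 5.1 uses a rearrangement of the kind employed by Haim-Kislev (2019). Proposition 6.1 without its remainder term is the continuous form of a combinatorial result of Goldreich (1990); we need the remainder and give an independent proof. The limit problem for $G>0$ is of the type studied by Müller (1993) and Alberti, Müller (2001).

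Section 2 states the problem, and Section 3 gives quadratic conditions for a fixed delay. Section 4 transforms the cost for small delays. The main results are proved in Section 5 for switching points and in Section 6 for singular arcs. Section 7 contains two examples.

## 2. Control problems with a delay

### 2.1. Problems with control appearing linearly

For $r\ge0$, problem $P_r$ is:

$$\text{Minimize}\quad \mathcal J_r(u)=J(x(T))\tag{1}$$

subject to

$$\dot x(t)=f(t,x(t),x(t-r),u(t)),\quad 0\le u(t)\le1,\quad x(t)=x_0\ \ (t\le0),\tag{2}$$

where $x\in\mathbb R^n$ and $f(t,x,y,u)=a(t,x,y)+b(t,x,y)u$. The functions $a,b,J$ are of class $C^4$ and bounded together with their derivatives. Only their values near the trajectories matter. Integral costs are included through an additional state variable.

Weak convergence means weak\* convergence in $L^\infty$ on bounded intervals. Trajectories depend continuously on $r$ and, in this topology, on $u$. Hence $P_r$ has a solution; its value is denoted by $V(r)$. Constants in $O(\cdot)$ do not depend on $r$ or on the controls.

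### 2.2. First order conditions

For any control define the adjoint row vector and the switching function by

$$-\dot\psi(t)=\psi(t)f_x(t)+\psi(t+r)f_y(t+r)\mathbf 1_{\{t+r\le T\}},\quad \psi(T)=J'(x(T)),\qquad \sigma_{r,u}=\psi b.\tag{3}$$

The function $\sigma_{r,u}$ is the gradient of $\mathcal J_r$. We say that $u$ *obeys* a function $\sigma$ if $u=1$ a.e. on $\{\sigma<0\}$ and $u=0$ a.e. on $\{\sigma>0\}$. Every $L^1$-local minimizer obeys its switching function.

In $\dot\sigma_{r,u}(t)$ the terms containing $u(t)$ cancel, so for $r>0$ the control enters only through $u(t\pm r)$. A minimizer is called *strictly bang–bang* on an interval if its switching function has finitely many zeros there and is of class $C^1$, with nonzero derivative, near each of them.

For $r=0$ the function $\dot\sigma_{0,u}$ is Lipschitz continuous. Along the undelayed trajectory we write

$$\ddot\sigma_{0,u}=A_u-R_u\,u,\qquad G_u=\psi\,b_y\,b,\tag{4}$$

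where $A_u,R_u,G_u$ are $C^1$ functions of $(t,x,\psi)$.

### 2.3. Minimizing families

**Definition 2.1** Controls $u_r$, given for a sequence $r\downarrow0$, form a *minimizing family with limit $\bar u$* if $u_r\to\bar u$ weakly and each $u_r$ minimizes $\mathcal J_r$ in an $L^1$-ball about $u_r$ whose radius does not depend on $r$.

Every sequence of global minimizers contains such a family. If $\bar u$ is a strict strong minimizer of $P_0$, the minimizers of $P_r$ in a small fixed closed tube about its trajectory also form one.

The symbols $\sigma,R,G$ without subscripts refer to $\bar u$ and $r=0$, and $\sigma_r=\sigma_{r,u_r}$. The functions $\sigma_r,\dot\sigma_{0,u_r},R_{u_r},G_{u_r}$ converge uniformly to $\sigma,\dot\sigma,R,G$. In particular, $\bar u$ obeys $\sigma$.

## 3. Quadratic necessary and sufficient conditions for a fixed delay

Fix $r$ and $u$. Let $X(\cdot,s)$ solve $\dot X(t)=f_xX(t)+f_yX(t-r)$ with $X(s)=b(s)$ and $X=0$ before $s$. Put $\mathbf X(t,s)=(X(t,s),X(t-r,s))$, and let $\nabla$ denote differentiation in $(x,y)$. Define a symmetric kernel, for $s\ge s'$, by

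$$K_r(s,s')=J''[X(T,s),X(T,s')]+\int_0^T\psi\nabla^2f[\mathbf X(t,s),\mathbf X(t,s')]\,dt+\psi(s)\nabla b(s)\mathbf X(s,s').\tag{5}$$

A control variation $v$ changes the state by $\int X(\cdot,s)v(s)\,ds+O(\|v\|_1^2)$. Expanding the Lagrangian $J+\int\psi(f-\dot x)\,dt$ therefore gives

$$\mathcal J_r(u+v)-\mathcal J_r(u)=\int\sigma_{r,u}v+\frac12\iint K_r(s,s')v(s)v(s')+O(\|v\|_1^3).\tag{6}$$

The kernel is continuous except, when $r>0$, on the lines $|s-s'|=r$.

Let $u$ be bang–bang with switching points $\tau_1<\dots<\tau_s$ in $(0,T)$ and jumps $[u]^j=\pm1$. Call $u$ *nonresonant* if $r=0$, or if no point $\tau_j\pm r$ is a switching point or an endpoint of $[0,T]$. For such a control put

$$D^j=-\dot\sigma_{r,u}(\tau_j)[u]^j,\qquad \Omega_r(m)=\sum_jD^jm_j^2+\sum_{i,j}K_r(\tau_i,\tau_j)m_im_j .\tag{7}$$

By (6), $\Omega_r$ is the second variation of the cost under shifts $\xi_j$ of the switching points, written in the variables $m_j=-[u]^j\xi_j$.

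**Theorem 3.1** *Let $u$ be a nonresonant bang–bang control that obeys $\sigma_{r,u}$.*

*(i) If $u$ is an $L^1$-local minimizer, then $\Omega_r\ge0$.*

*(ii) Suppose that $\sigma_{r,u}$ vanishes in $[0,T]$ only at the switching points, that all $D^j>0$, and that $\Omega_r$ is positive definite. Then there is $c>0$ such that $\mathcal J_r(u+v)-\mathcal J_r(u)\ge c\|v\|_1^2$ whenever the trajectory of $u+v$ is sufficiently close, in the uniform norm, to that of $u$.*

*Proof.* Part (i) follows from (6). If (ii) fails, there are variations $v\ne0$ whose state increments tend uniformly to zero and whose cost increments are at most $o(\|v\|_1^2)$. The state equation and an integration by parts give $\int|\sigma_{r,u}||v|=\int\psi bv\to0$. Hence $\|v\|_1\to0$, and (6) yields $\int|\sigma_{r,u}||v|=O(\|v\|_1^2)$.

Thus all but $o(\|v\|_1)$ of the mass of $|v|$ lies within distance $\|v\|_1^{1/2}$ of the switching points. Let $m_j^\pm$ be the masses of the positive and negative parts of $v$ near $\tau_j$, and $m_j=m_j^+-m_j^-$. These parts lie on opposite sides of $\tau_j$, and $|v|\le1$. So the linear term in (6) is at least $\frac12\sum D^j((m_j^+)^2+(m_j^-)^2)-o(\|v\|_1^2)$. The cost increment is then at least

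$$\tfrac12\Omega_r(m)+\sum_jD^jm_j^+m_j^--o(\|v\|_1^2)\ge c\|v\|_1^2,$$

a contradiction. ∎

For $r=0$, the assumptions in (ii) are the SSC of Maurer, Osmolovskii (2003) for problem (1), (2).

## 4. Transformation of the cost for small delays

### 4.1. Two expansions

Put

$$Mu(t)=\frac1r\int_{t-r}^tu,\qquad \Phi u(t)=Mu(t)+Mu(t+r).$$

For functions of the rescaled time $t/r$ we use the same symbols with $r=1$.

**Proposition 4.1** *We have $\sigma_{r,u}=\sigma_{0,u}+O(r)$ and, a.e. on $[r,T-r]$,*

$$\dot\sigma_{r,u}(t)=\dot\sigma_{0,u}(t)-G_u(t)\big(u(t+r)-u(t-r)\big)+O(r).\tag{8}$$

*Consequently,*

$$P:=\sigma_{r,u}+rG_u\Phi u\quad\text{satisfies}\quad\dot P=\dot\sigma_{0,u}+O(r).\tag{9}$$

*Proof.* The integral forms of (2), (3) and Gronwall's inequality show that the delay changes $x$ and $\psi$ by $O(r)$. Differentiate $\psi b$ and evaluate all coefficients on the undelayed trajectory at time $t$, with an error $O(r)$. The terms free of the control give $\dot\sigma_{0,u}$. The advanced term of (3) contributes $-G_uu(t+r)$, and $\psi b_y\dot x(t-r)$ contributes $G_uu(t-r)$. Finally, (9) follows because $G_u$ is Lipschitz continuous. ∎

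**Proposition 4.2** *With coefficients taken along the undelayed trajectory of $u$,*

$$\mathcal J_r(u)=\mathcal J_0(u)-r\int_r^T\psi(a_y+b_yu)(a+b\,Mu)\,dt+O(r^2).\tag{10}$$

*Let $\tilde u=u$ outside an interval $[t_1,t_2]\subset[r,T-2r]$ of length $\lambda\ge r$, and let $Y(t)=\int_{t_1}^t(\tilde u-u)$ vanish at $t_2$. Then*

$$\begin{aligned}\mathcal J_r(\tilde u)-\mathcal J_r(u)={}&\int\Big(-\dot\sigma_{0,u}Y+\tfrac12R_u(t_1)Y^2\Big)dt\\&-rG_u(t_1)\int(\tilde uM\tilde u-uMu)\,dt+O(\lambda^4+r\lambda^2).\end{aligned}\tag{11}$$

*Proof.* Let $W(t,\xi)$ be the cost of the undelayed trajectory that starts from $\xi$ at time $t$ and uses $u$. Differentiation of $W$ along the delayed trajectory gives $\mathcal J_r(u)-\mathcal J_0(u)=\int_0^Tpg\,dt$, where

$$p=W_\xi(t,x(t)),\qquad g=f(t,x(t),x(t-r),u)-f(t,x(t),x(t),u).$$

Here $p$ is the undelayed adjoint up to $O(r)$. The vector $g$ is a mean value of $-f_y$ applied to $\int_{t-r}^t\dot x$. This proves (10).

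The integral of $\tilde u-u$ against a Lipschitz function is $O(\lambda^2)$. Hence $\tilde x-x$ is $O(\lambda)$ on $[t_1,t_2]$ and $O(\lambda^2)$ afterwards, and the two undelayed flows across $[t_1,t_2]$ differ by $O(\lambda^2)$ in $C^1$. Outside $[t_1,t_2+2r]$ it follows that $\tilde p-p=O(\lambda^2)$ and $\tilde g-g=O(r\lambda^2)$. Inside that interval we freeze all coefficients at $t_1$, with a total error $O(r\lambda^2)$. The terms linear in $\tilde u-u$ or $M(\tilde u-u)$ then integrate to zero. What remains is the $G_u$-term of (11).

For the undelayed cost put $u^\vartheta=u+\vartheta(\tilde u-u)$. Then

$$\mathcal J_0(\tilde u)-\mathcal J_0(u)=-\int_0^1\!\!\int\dot\sigma_{0,u^\vartheta}Y\,dt\,d\vartheta .$$

The difference $\dot\sigma_{0,u^\vartheta}-\dot\sigma_{0,u}$ is $O(\lambda^2)$ at $t_1$. By (4), its derivative on $[t_1,t_2]$ is $-\vartheta R_u(t_1)\dot Y+O(\lambda)$. So it equals $-\vartheta R_u(t_1)Y+O(\lambda^2)$, and (11) follows. ∎

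### 4.2. Limits on the time scale $r$

Let $(u_r)$ be a minimizing family, let $P$ be defined by (9) for $u_r$, and let $t_r\to t_*\in(0,T)$. Put

$$w_r(\zeta)=u_r(t_r+r\zeta),\qquad\varsigma_r(\zeta)=\sigma_r(t_r+r\zeta)/r .$$

Along a subsequence, $w_r\to w$ weakly and $P(t_r)/r\to\nu\in[-\infty,\infty]$.

**Proposition 4.3** *The functions $\varsigma_r$ converge locally uniformly to*

$$\varsigma=\nu+\dot\sigma(t_*)\zeta-G(t_*)\Phi w,\tag{12}$$

*and $w$ obeys $\varsigma$. If $\tilde w:\mathbb R\to[0,1]$ and $Y=\int_{-\infty}^{\zeta}(\tilde w-w)$ has compact support, then*

$$-\dot\sigma(t_*)\int Y-G(t_*)\int(\tilde wM\tilde w-wMw)\ge0.\tag{13}$$

*Proof.* The first assertions follow from (9) and the locally uniform convergence of $\Phi w_r$. For (13) we may assume $\tilde w\ne w$. On an interval containing the support of $Y$, replace $w_r$ by $\tilde w+o(1)$, with the correction chosen to preserve the integral and the bounds. Divide (11) by $r^2$ and pass to the limit. This is possible because $\int wMw$ over a bounded interval is weakly continuous. ∎

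Call $\varsigma$ *regular* if its zeros are isolated, no two of them are at distance $1$, and $\varsigma'\ne0$ at each of them.

**Proposition 4.4** *Let $w_n$ obey $\varsigma_n$, and let $\varsigma_n\to\varsigma$ locally uniformly, with $\varsigma$ regular. Suppose that, locally uniformly,*

$$\varsigma_n'(\zeta)=c_0+c_1\big(w_n(\zeta+1)-w_n(\zeta-1)\big)+o(1).$$

*Consider a compact interval whose ends are not zeros of $\varsigma$. For large $n$, the function $\varsigma_n$ has there exactly one zero near each zero of $\varsigma$ and no others. Near these zeros $\varsigma_n'\to\varsigma'$ uniformly.*

*Proof.* Away from the zeros of $\varsigma$, the functions $\varsigma_n$ and $\varsigma$ have the same sign. Hence $w_n(\zeta\pm1)$ are constant and independent of $n$ for $\zeta$ near a zero of $\varsigma$. There $\varsigma_n'=\varsigma'+o(1)$, so $\varsigma_n$ is strictly monotone. ∎

By (8), this proposition applies to $(w_r,\varsigma_r)$ whenever the limit (12) is regular.

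## 5. Splitting of a switching point

### 5.1. The limit problem

A *profile* is a measurable function $w:\mathbb R\to[0,1]$ that equals $0$ on a left half-line and $1$ on a right half-line. Define the translation invariant functionals

$$\mathcal A(w)=\iint_{t<s}w(t)(1-w(s)),\qquad \mathcal S(w)=\iint_{t<s<t+1}w(t)(1-w(s)).$$

For variations as in Proposition 4.3, their increments are $\int Y$ and $-\int(\tilde wM\tilde w-wMw)$, respectively.

Let $0<\kappa<1$ and write $\kappa=2\sin(\omega/2)$ with $0<\omega<\pi/3$. Assume that $\pi/\omega$ is not an odd integer. Let $N=2k_*+1$ be the largest odd integer below $\pi/\omega$, and put

$$\varphi=\frac{\pi-N\omega}4,\qquad\alpha_i=\frac{\sin(\varphi+(i-\frac12)\omega)}{\cos\varphi},\qquad\beta_i=\frac{\cos(\varphi+i\omega)}{\cos\varphi}.\tag{14}$$

**Proposition 5.1** *Every profile minimizing $F=\kappa\mathcal A-\mathcal S$ is bang–bang with $N$ switchings, at consecutive distances $\alpha_1,\beta_1,\dots,\alpha_{k_*},\beta_{k_*}$. The gradient of $F$ at this profile is regular. The Hessian in the switching points is positive semidefinite, and its kernel consists of the translations.*

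*Proof.* We have the exact formula

$$F(w+v)-F(w)=\int\varsigma v+\frac12\iint\big(\mathbf 1_{\{|t-s|<1\}}-\kappa\big)v(t)v(s),\tag{15}$$

where the gradient $\varsigma$ satisfies

$$\varsigma'(t)=w(t+1)-w(t-1)-\kappa.\tag{16}$$

A minimizer obeys $\varsigma$. In Steps 1 and 2 we assume that it is bang–bang with finitely many switchings. A *descent* is a switching from $1$ to $0$, and an *ascent* is one from $0$ to $1$.

*Step 1: descents are more than $1$ apart.* The possible slopes of $\varsigma$ are $1-\kappa$, $-\kappa$ and $-1-\kappa$. At a descent $d$ both one-sided slopes must be positive. Thus

$$w=0\text{ near }d-1,\qquad w=1\text{ near }d+1,\qquad\varsigma'(d)=1-\kappa.\tag{17}$$

In particular, no switching is at distance $1$ from a descent.

Take switchings $t_j$, none of which is at distance $1$ from any switching. Move them so that small masses $m_j$ with $\sum m_j=0$ are added. By (15),

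$$Q(m):=\sum_j|\varsigma'(t_j)|m_j^2+\sum_{|t_i-t_j|<1}m_im_j\ge0.\tag{18}$$

The last sum is over ordered pairs and includes $i=j$.

Suppose that the claim fails. Take a maximal string of at least two consecutive descents with gaps less than $1$. Among the increasing chains of descents that join its first point to its last with steps less than $1$, choose one, $d_0<\dots<d_l$, with $l$ minimal. Then $d_{i+2}-d_i>1$.

There is no descent in $[d_0-1,d_0)$. So (17) shows that $w(t-1)=0$ for $t\in[d_0,d_1]$. Likewise $w(t+1)=1$ for $t\in[d_{l-1},d_l]$. If $l=1$, then $\varsigma'>0$ between two zeros of $\varsigma$, which is impossible. Hence $l\ge2$.

The point $d_2-1$ lies in $(d_0,d_1)$, and $w=0$ near it. Therefore there is an ascent $z\in(d_2-1,d_1)$. Both slopes of $\varsigma$ at $z$ are negative, so $w=0$ near $z+1$ as well as near $z-1$. Thus $|\varsigma'(z)|=\kappa$, and $z$ may be used in (18).

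Assign the masses $1,-2,2,\dots,\pm2,\mp1$ to $d_0,z,d_2,\dots,d_l$. Only neighbours in this list are less than $1$ apart, and we find

$$Q=(1-\kappa)(4l-6)+4\kappa+(6-4l)=-\kappa(4l-10).$$

This contradicts (18) for $l\ge3$.

For $l=2$, the symmetric argument gives a second ascent $z'\in(d_1,d_0+1)$ with $|\varsigma'(z')|=\kappa$. Assign the masses $1,\,-1+\epsilon,\,-2\epsilon,\,-1+\epsilon,\,1$ to $d_0,z,d_1,z',d_2$. All pairs except $d_0,d_2$ are less than $1$ apart. Hence $Q=-4\kappa\epsilon+O(\epsilon^2)$, again a contradiction.

*Step 2: the lengths.* Let $w$ have $k$ descents, and let its bounded arcs have lengths $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$. By Step 1 and (17), all of these are less than $1$. For these and all nearby lengths,

$$-F=\sum_i\Big(\alpha_i\beta_i-\tfrac12(\alpha_i+\beta_i-1)_+^2\Big)-\kappa\sum_{i\le j}\alpha_i\beta_j.\tag{19}$$

If $\alpha_i+\beta_i\le1$, decreasing both numbers by $\epsilon$ would lower $F$ by $(1-\kappa)\epsilon^2$. So $\alpha_i+\beta_i>1$, and stationarity means

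$$1-\alpha_i=\kappa\sum_{j\ge i}\beta_j,\qquad1-\beta_i=\kappa\sum_{j\le i}\alpha_j.\tag{20}$$

Equivalently,

$$\beta_i=\beta_{i-1}-\kappa\alpha_i,\qquad\alpha_{i+1}=\alpha_i+\kappa\beta_i,\qquad\beta_0=\alpha_{k+1}=1.$$

The solutions of the recursion with $\beta_0=1$ have the form (14) with an arbitrary $\varphi\in(-\pi/2,\pi/2)$. Positivity gives $\varphi>-\omega/2$ and $\varphi+k\omega<\pi/2$. Since $(2k+1)\omega\ne\pi$, the condition $\alpha_{k+1}=1$ forces

$$\varphi=\varphi_k:=\big(\pi-(2k+1)\omega\big)/4 .$$

It follows that $k\le k_*+1$ and $\beta_{k+1-i}=\alpha_i$.

By (20), the value of (19) is $g_k=(1-\alpha_1)/\kappa-k/2$. The subtraction formula for the tangent gives

$$g_k-g_{k-1}=\tfrac12\tan\varphi_{k-1}\tan\varphi_k .$$

So $g_k$ has its strict maximum over $0\le k\le k_*+1$ at $k_*$. For arbitrary positive lengths, $-F$ is at least the right side of (19) with the subscript $+$ omitted. Hence the lengths (14) give $-F\ge g_{k_*}$. We conclude that $k=k_*$.

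Every bounded arc is shorter than $1$, and any two consecutive ones together are longer than $1$. By (16), $\varsigma$ is therefore convex on the bounded arcs with $w=1$ and concave on those with $w=0$. It has no zero inside them. To the left of the first switching it has one local minimum, of value $\kappa-\alpha_1$, which is positive because $\varphi<\omega/2$. The right half-line is symmetric. Thus $\varsigma$ is regular.

The homogeneous version of (20) has a nonzero solution only if $\cos(N\omega/2)=0$, whereas $0<N\omega<\pi$. This proves the assertion on the Hessian.

*Step 3: arbitrary minimizers.* Suppose that $Z=\{0<w<1\}$ has positive measure. Then $\varsigma=\varsigma'=0$ a.e. on $Z$. By (16), for almost every $t\in Z$ one of the points $t\pm1$ belongs to $Z$. So there is a set $E$ of positive measure and diameter less than $1$ such that $w$ stays away from $0$ and $1$ on $E\cup(E+1)$.

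For small bounded functions $v_1,v_2$ supported in $E$ with zero integrals, put $v=v_1+v_2(\cdot-1)$. The increment (15) equals $\iint_{s<t}v_1(t)v_2(s)$. This bilinear form is not zero, because the primitive of $v_1\ne0$ is not a.e. constant on $E$. It therefore takes negative values, a contradiction. Hence $w\in\{0,1\}$ a.e.

For $t\in(0,1)$ consider the word $c(t)=(w(t+j))_{j\in\mathbb Z}$. Only finitely many words occur. The kernel of $F$ is constant between consecutive integers, so

$$F(w)=\iint_{0<t<s<1}\Lambda(c(t),c(s))$$

for some function $\Lambda$ on pairs of words. Fix a word $c$, let $E_c\subset(0,1)$ be the set where it occurs, and put

$$h(t)=\int_{(0,t)\setminus E_c}\Lambda(c(s),c)\,ds+\int_{(t,1)\setminus E_c}\Lambda(c,c(s))\,ds .$$

Choose $t_0\in E_c$ at which $h$ does not exceed its mean over $E_c$. By a change of time, shrink $E_c$ by the factor $1-\lambda$ and insert at $t_0$ an interval of length $\lambda|E_c|$ carrying the word $c$. Then $F$ changes by $\lambda\int_{E_c}(h(t_0)-h)\le0$.

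For $0\le\lambda\le1$ this is a weakly continuous path of minimizers, at the end of which $c$ occupies a single interval. Treat the other words in turn; intervals already formed are not split. We have joined $w$ to a minimizer with finitely many switchings.

By Steps 1 and 2, the set of points of the path with finitely many switchings is closed. By regularity and Proposition 4.4 it is also open. So it contains $w$. ∎

### 5.2. The perturbed switching structure

Let $\tau\in(0,T)$ be a zero of $\sigma$ with $D=|\dot\sigma(\tau)|>0$, and write $G=G(\tau)$. We call $\tau$ *exceptional* if

$$D=-2G\sin\frac{\pi}{2j}\quad\text{for some }j\in\{3,5,7,\dots\}.$$

For a nonexceptional $\tau$ put $N(\tau)=1$ if $G>-D$. If $G<-D$, let $N(\tau)$ be the number $N$ of Section 5.1 for $\kappa=D/|G|$.

**Theorem 5.1** *Let $(u_r)$ be a minimizing family and let $\tau$ be nonexceptional. There is a neighbourhood of $\tau$, independent of $r$, in which $u_r$ is strictly bang–bang with exactly $N(\tau)$ switchings for all small $r$. The switchings converge to $\tau$. If $G<-D$, their consecutive distances, divided by $r$, converge to the numbers $\alpha_1,\beta_1,\dots,\alpha_{k_*},\beta_{k_*}$ in (14).*

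*Proof.* The substitution $u\to1-u$ preserves $D$ and $G$, so we may assume $\dot\sigma(\tau)=-D$. By (9), $\dot P\le-D/2$ in a fixed neighbourhood of $\tau$, and $P$ has a zero $t_r\to\tau$. Since $\sigma_r=P+O(r)$, all zeros of $\sigma_r$ in this neighbourhood lie within $O(r)$ of $t_r$.

Apply Proposition 4.3 at $t_r$. By (12), every limit $w$ is a profile. Any other profile has a translate $\tilde w$ with $\int(\tilde w-w)=0$. Hence (13) says that $w$ minimizes $D\mathcal A+G\mathcal S$ among all profiles.

If $G>-D$, this functional is at least $\min(D,D+G)\,\mathcal A$, so $w$ is a single step. Measuring $\zeta$ from the step, we have $\varsigma=-(D+G)\zeta$ on $[-1,1]$ and $\varsigma'=-D$ outside. Thus $\varsigma$ is regular.

If $G<-D$, Proposition 5.1 identifies $w$. The function $\varsigma/|G|$ and the gradient of $F$ have the same derivative and a common zero, so again $\varsigma$ is regular.

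In both cases Proposition 4.4 gives the assertion along the subsequence. Every sequence has such a subsequence, which completes the proof. ∎

**Theorem 5.2** *Let $\bar u$ satisfy the conditions of Theorem 3.1(ii) for $r=0$, and let none of its switching points $\tau_j$ be exceptional. Then there is a fixed tube about its trajectory in which $P_r$ has a unique minimizer for all small $r$. This minimizer has $\sum_jN(\tau_j)$ switchings, is nonresonant, and satisfies the conditions of Theorem 3.1(ii).*

*Proof.* The minimizers in a small closed tube form a minimizing family with limit $\bar u$. Theorem 5.1 gives their structure.

Consider any sequence of bang–bang controls whose switchings have the asymptotic positions and distances stated in that theorem. By (8), the numbers $D^j$ in (7) converge to the absolute slopes of the limit functions $\varsigma$. Formula (5) gives, uniformly,

$$K_r(s,s')=K_0(s,s')-G(s)\mathbf 1_{\{|s-s'|<r\}}+o(1).$$

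Let $m^{(j)}$ be the vector of variables in the $j$-th group of switchings, and let $\mu_j$ be the sum of its entries. Then

$$\Omega_r(m)\longrightarrow\Omega_0(\mu_1,\dots,\mu_s)+\sum_jQ_j(m^{(j)}),$$

where $Q_j$ is the Hessian of $D\mathcal A+G\mathcal S$ at the $j$-th limit profile, cf. (15). Each $Q_j$ is nonnegative and vanishes only on translations. A nonzero translation has $\mu_j\ne0$. So the limit form is positive definite.

This applies to the minimizers, and also along the segment joining the switching times of two minimizers. The cost is strictly convex on that segment and stationary at both ends, so the ends coincide. ∎

## 6. Singular arcs

### 6.1. A sharp inequality for periodic controls

For $0\le\theta\le1$ put

$$\rho(\theta)=\sqrt{\theta^2+(1-\theta)^2},\qquad e(\theta)=\rho(\theta)+\theta-1 .$$

For $0<\theta<1$ let $\alpha=\theta/\rho$, $\beta=(1-\theta)/\rho$ and $p=\alpha+\beta$, so that $\alpha^2+\beta^2=1$. Denote by $w_\theta$ the $p$-periodic square wave that equals $1$ on $[0,\alpha)$ and $0$ on $[\alpha,p)$.

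Let $w$ be any square wave of mean $\theta$ whose arc lengths satisfy $\alpha',\beta'\le1\le\alpha'+\beta'$. Direct calculation gives

$$\int_{\text{period}}\big(wMw-e(\theta)\big)=\tfrac12\Big(\sqrt{\alpha'^2+\beta'^2}-1\Big)^2.\tag{21}$$

For $w:\mathbb R\to[0,1]$ and $w_i=w(t_i)$ put

$$\Delta(t_1,t_2,t_3)=w_1(1-w_2)w_3+(1-w_1)w_2(1-w_3)\ge0 .$$

For $0<\theta\le\frac12$ and $q=p-1$ define

$$\mathcal R_\theta w(t)=\frac12\Big(\int_t^{t+p}w-\alpha\Big)^2+\int_q^\alpha\frac{(z-q)^2}{z^3}\int_0^z\Delta(t,t+\lambda,t+z)\,d\lambda\,dz .$$

For $\theta\ge\frac12$ we use $\mathcal R_{1-\theta}(1-w)$ instead. On either range of $\theta$, the integral of this remainder over a bounded interval is jointly continuous in $\theta$ and, weakly, in $w$. Mean values of periodic functions are denoted by $\langle\cdot\rangle$.

**Proposition 6.1** *If $w:\mathbb R\to[0,1]$ is periodic with mean $\theta\in(0,1)$, then*

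$$\langle wMw\rangle\ge e(\theta)+\langle\mathcal R_\theta w\rangle.\tag{22}$$

*Any $w:\mathbb R\to[0,1]$ with $\mathcal R_\theta w=0$ a.e. is a translate of $w_\theta$.*

*Proof.* By the symmetry $w\to1-w$, assume $\theta\le\frac12$. The function $d(\lambda)=\langle w(t)(1-w(t+\lambda))\rangle$ is even, continuous and at most $\theta$. It is subadditive, because

$$d(\lambda)+d(\mu)-d(\lambda+\mu)=\langle\Delta(t,t+\lambda,t+\lambda+\mu)\rangle .\tag{23}$$

Put

$$E(z)=\int_0^zd,\qquad W(z)=\int_0^zE,\qquad Z(z)=\int_0^z\lambda\,d(p-\lambda)\,d\lambda .$$

Then $\langle wMw\rangle=\theta-E(1)$. Multiplying $d(p-z)\le d(p-\lambda)+d(z-\lambda)$ by $\lambda$ and integrating, we get

$$\tfrac12z^2d(p-z)\le Z(z)+W(z).\tag{24}$$

Let $\gamma=(1+\beta)/2$ and $\Theta(z)=2\gamma(z-q)/z^2$. Since $\alpha-q=1-\beta$ and $\alpha\le2q$, the function $\Theta$ increases from $0$ to $1$ on $[q,\alpha]$. Integrate (24) against $\Theta'$ and use $z^2\Theta'/2+z\Theta=\gamma$. This gives

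$$\gamma\int_\beta^1d\le Z(\alpha)+W(\alpha)-\int_q^\alpha\Theta E .\tag{25}$$

By (23), $-(E/z^2)'=z^{-3}\int_0^z\langle\Delta(t,t+\lambda,t+z)\rangle\,d\lambda$. An integration by parts yields

$$\int_q^\alpha\Theta E=\tfrac12(1-\beta)E(\alpha)+\gamma\delta,$$

where $\delta$ is the mean of the second term of $\mathcal R_\theta w$. Adding $\gamma E(\beta)$ to (25), we obtain

$$\gamma E(1)\le W(p)+\int_\alpha^\beta(\gamma-p+\lambda)\,d(\lambda)\,d\lambda-\gamma\delta .$$

The weight $\gamma-p+\lambda$ is nonnegative, so we may replace $d$ by $\theta$. With $m(t)=\int_t^{t+p}w$ we have

$$2W(p)=\langle m(p-m)\rangle=\alpha\beta-\langle(m-\alpha)^2\rangle .$$

Finally, $\alpha^2+\beta^2=1$ implies $\frac12\alpha\beta+\theta\int_\alpha^\beta(\gamma-p+\lambda)\,d\lambda=\gamma(1-\rho)$. Since $\gamma\le1$, inequality (22) follows.

Now let $\mathcal R_\theta w=0$. Then $m\equiv\alpha$, so $w$ is $p$-periodic with mean $\theta$. Moreover, $d(\lambda)+d(z-\lambda)=d(z)$ for $0\le\lambda\le z$ and $q\le z\le\alpha$. Hence $d(0)=0$, which means $w\in\{0,1\}$ a.e. The quotient $E/z^2$ is constant on $[q,\alpha]$, so $d(z)=cz$ there. Subtracting the identities for $(\lambda,z)$ and $(\lambda+\epsilon,z+\epsilon)$ shows that $d(\lambda)=c\lambda$ on all of $[0,\alpha]$.

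By (23), $w$ is then essentially monotone on every interval of length $\alpha$. So each of its arcs has length at least $\alpha$. The integral of $w$ over a period is $\alpha$, and therefore $w$ is a translate of $w_\theta$. ∎

The function $\mu(\theta)=1+\alpha-\beta$ increases from $0$ to $2$. It is the value of $\Phi w_\theta$ at the switchings of $w_\theta$. The difference $\Phi w_\theta-\mu(\theta)$ is regular: it has slopes $\pm1$ at the switchings, it is alternately convex and concave between them, and $\alpha,\beta<1<p$.

**Proposition 6.2** *Let $w:\mathbb R\to[0,1]$ obey $\Phi w-\mu$, where $\mu\in[-\infty,\infty]$. Suppose that no compactly supported variation with zero integral decreases $\int wMw$. Then $w=0$ if $\mu\le0$, and $w=1$ if $\mu\ge2$. Otherwise $w$ is a translate of $w_\theta$, where $\mu(\theta)=\mu$.*

*Proof.* The first two cases are immediate. Let $0<\mu<2$. The control law implies that the mean $\theta_I$ of $w$ over intervals $I$ of length at least $3$ stays away from $0$ and $1$. Let $w^I$ be the periodic extension of $w|_I$, and put

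$$\mathcal E(I)=\int_I\big(w^IMw^I-e(\theta_I)\big).$$

Replace $w$ on $I$ by $\lfloor\rho(\theta_I)|I|\rfloor$ full periods of a square wave of mean $\theta_I$. By (21), the corresponding quantity for this wave is $O(1/|I|)$. Passing between the periodic integrals and those on the line produces boundary terms, which depend only on the values within distance $1$ of the ends of $I$. Hence $\mathcal E(I)\le C$ for long intervals.

Let $I$ exhaust $\mathbb R$ along a sequence with $\theta_I\to\theta$. By (22), $\mathcal R_\theta w$ is integrable on $\mathbb R$. So all weak limits of translates of $w$ at $\pm\infty$ are translates of $w_\theta$. The convergence holds in $L^1_{\rm loc}$, since the limits take only the values $0$ and $1$.

We can therefore choose intervals $I_n\uparrow\mathbb R$ such that $w$, seen from either end of $I_n$, converges to $w_\theta$. Also $\theta_{I_n}\to\theta$. The boundary terms for $w$ and for the comparison wave now have the same limits, so $\mathcal E(I_n)\to0$. By (22) again, $\mathcal R_\theta w=0$. Proposition 6.1 identifies $w$, and the control law gives $\mu(\theta)=\mu$. ∎

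### 6.2. Bang–bang structure along a singular arc

**Theorem 6.1** *Let $(u_r)$ be a minimizing family with limit $\bar u$. Let $I$ be a compact interval inside an open interval on which $\sigma\equiv0$. Assume that $R>0$, $G\ne0$ and $0<\bar u<1$ on $I$, where $\bar u$ denotes the continuous version $A_{\bar u}/R$.*

*Then $u_r$ is strictly bang–bang on $I$ for all small $r$. Uniformly in $t\in I$, the arc containing $t$ has length $(1+o(1))\,\bar u(t)L_r(t)$ if $u_r=1$ on it, and $(1+o(1))(1-\bar u(t))L_r(t)$ if $u_r=0$ on it, where*

$$L_r=\frac r{\sqrt{\bar u^2+(1-\bar u)^2}}\quad\text{if }G<0,\qquad L_r=\left(\frac{6\,G\,r^2}{R\,\bar u^2(1-\bar u)^2}\right)^{1/3}\quad\text{if }G>0.\tag{26}$$

*In particular, the number of switchings in $I$ is asymptotic to $2\int_Idt/L_r$.*

*Proof.* The assumptions hold on a slightly larger interval $I'$. There, uniformly,

$$P\to0,\qquad\dot\sigma_{0,u_r}\to0,\qquad\ddot\sigma_{0,u_r}=R(\bar u-u_r)+o(1).\tag{27}$$

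By compactness, it is enough to prove the assertions near arbitrary points $t_r\to t_*\in I$, along a subsequence.

**The case $G<0$.** By Proposition 4.3, every limit on the scale $r$ satisfies the assumptions of Proposition 6.2 with $\mu=\nu/G(t_*)$. In view of Proposition 4.4, it remains to show that $P/r$ converges uniformly on $I$ to the Lipschitz function $\bar\nu=G\,\mu(\bar u)$.

Suppose that $\max_I(P/r-\bar\nu)\ge\epsilon>0$ along a sequence. For a constant $c>0$, let $t_r$ maximize

$$\Psi=P-r\bar\nu-c\operatorname{dist}(t,I)^2$$

over $I'$. By (27), we may assume $t_r\to t_*\in I$. The limit $w$ at these points has $\nu\ge\bar\nu(t_*)+\epsilon$. By Proposition 6.2, it is periodic with mean at most $\bar u(t_*)-\epsilon'$, where $\epsilon'>0$ does not depend on $c$. For fixed $L\ge1$, (9) and (27) now give

$$\liminf_{r\to0}\frac{\Psi(t_r+Lr)+\Psi(t_r-Lr)-2\Psi(t_r)}{r^2}\ge(R(t_*)\epsilon'-2c)L^2-CL .$$

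This is positive for small $c$ and large $L$, which contradicts maximality. The bound from below is symmetric.

**The case $G>0$.** Write $\theta,R,G$ for the values of $\bar u,R,G$ at $t_*$. Take a scale $\ell\to0$ with $\ell\ge r^{2/3}$, and use the variable $\zeta=(t-t_r)/\ell$. Introduce the functions and nonnegative measures

$$\eta_r=-\frac{\dot\sigma_{0,u_r}}{R\ell},\qquad\mathfrak m_r^+=\frac1r\,u_r(t)\big(1-Mu_r(t)\big)dt,\qquad\mathfrak m_r^-=\frac1r\,u_r(t-r)\big(1-Mu_r(t)\big)dt,$$

regarded on the $\zeta$-axis. If $\eta_r(0)$ is bounded, then along a subsequence $u_r\to w$ weakly and $\eta_r\to\eta$ locally uniformly. By (27), $\eta'=w-\theta$.

A *sawtooth* is a continuous piecewise linear function with slopes $1-\theta$ and $-\theta$. Let $\tilde\eta$ be a nonmonotone sawtooth on $[A,B]$ with $n$ rising pieces and the same end values as $\eta$. Use $\tilde\eta'+\theta$ as a comparison control, moving one switching by $o(1)$ to preserve the integral. Each rising piece contributes at most $\frac12$ to the measure $\mathfrak m^+$ of this control. Dividing (11) by $\ell^3$, we obtain

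$$\frac{r^2}{\ell^3}(G+o(1))\Big(\mathfrak m_r^+[A,B]-\frac n2-Mu_r(t_r+\ell B+r)\Big)\le\frac R2\int_A^B(\tilde\eta^2-\eta^2)+o(1).\tag{28}$$

*Step 1: $z_r:=|\dot\sigma_{0,u_r}|=O(r^{2/3})$ on $I$.* Suppose not, and start from a maximum point of $z_r$ in $I$. As long as possible, move to a point within distance $\sqrt{z_r}$ at which $z_r$ is more than doubled. By (27), the total displacement tends to zero. The process ends at points $t_r$ such that $\ell:=z_r(t_r)\gg r^{2/3}$ and $z_r\le2\ell$ within distance $\sqrt\ell$.

The limit $\eta$ is bounded, and $\eta(0)\ne0$. By (28), $\int_A^B\eta^2\le\int_A^B\tilde\eta^2$. Choose sawteeth that run to zero as fast as possible and stay near zero. For long intervals this gives

$$\int_A^B\eta^2\le C\big(|\eta(A)|^3+|\eta(B)|^3\big).$$

So $\eta\in L^2$. Being Lipschitz, $\eta$ vanishes at infinity, and the same inequality yields $\eta\equiv0$, a contradiction. The bound holds equally on a slightly larger interval.

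*Step 2: the limit for $\ell=r^{2/3}$.* Now $\eta$ is bounded, and $\mathfrak m_r^+$ is locally bounded by (28). The identity

$$d\big(Mu_r-\tfrac12(Mu_r)^2\big)=\mathfrak m_r^+-\mathfrak m_r^-$$

gives compactness in $BV_{\rm loc}$. Thus $Mu_r\to w$ in $L^1_{\rm loc}$, and $\mathfrak m_r^\pm\to\mathfrak m^\pm$ along a subsequence. Since $u_r(1-Mu_r)\to0$ in $L^1_{\rm loc}(d\zeta)$, we have $w\in\{0,1\}$ and $\frac12w'=\mathfrak m^+-\mathfrak m^-$. So $\eta$ is a sawtooth, and $\mathfrak m^+$ has mass at least $\frac12$ at each ascent of $w$.

Let $A<B$ be ascents. Apply (28) with generic end points slightly to their left, where $w=0$, and let these points tend to $A$ and $B$. For every comparison sawtooth that ends with a falling piece we get

$$G\,\mathfrak m^+[A,B)+\frac R2\int_A^B(\eta^2-h^2)\le\frac{Gn}2+\frac R2\int_A^B(\tilde\eta^2-h^2).\tag{29}$$

Here we choose $h$ by $h^3=3G\theta(1-\theta)/(4R)$.

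To a monotone piece with range $[a_1,a_2]$ and absolute slope $s$ assign the excess

$$\frac R{2s}\Big(\int_{a_1}^{a_2}(x^2-h^2)\,dx+\frac43h^3\Big)\ge0 .$$

It vanishes only for $[a_1,a_2]=[-h,h]$, and it is quadratically small near that range. By the choice of $h$, the right side of (29) is the total excess of $\tilde\eta$, if $\tilde\eta$ begins with a rising piece. The left side is the total excess of $\eta$, plus $G$ times the surplus of $\mathfrak m^+$ over $\frac12$ per ascent.

Bounded end values can be joined to the sawtooth with extrema $\pm h$ at bounded cost. So the left side of (29) is bounded, and the extrema of $\eta$ tend to $\pm h$ at inf$\text{inity}$. Next take $n=\lfloor(B-A)\theta(1-\theta)/2h\rfloor$ teeth with interior extrema $\pm\tilde h$, where $\tilde h=h+O(1/n)$ is fixed by the length of the interval. Their total excess tends to zero as $A\to-\infty$, $B\to\infty$.

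It follows that all extrema of $\eta$ equal $\pm h$. Its period is $2h/(\theta(1-\theta))$, in agreement with (26). Moreover, $\mathfrak m^+$ and $\mathfrak m^-$ consist exactly of masses $\frac12$ at the ascents and the descents, respectively.

*Step 3: exact switchings.* Let $\hat w$ be a limit on the scale $r$, taken about points within $O(\ell)$ of $t_r$. The measures $\mathfrak m^\pm$ have no common atom. Hence

$$\hat w\,(1-M\hat w)=0\quad\text{a.e.}\qquad\text{or}\qquad\hat w(\cdot-1)(1-M\hat w)=0\quad\text{a.e.}$$

In either case, $\hat w$ is a single step or one of the constants $0,1$.

A step does occur, at points where $Mu_r=\frac12$. The control law (12) then forces $\nu=G$. By (9) and Step 1, $P/r$ varies by only $O(r^{1/3})$ over distances $O(\ell)$. So all these limits have $\varsigma=G(1-\Phi\hat w)$, which is regular.

By Proposition 4.4, $u_r$ is strictly bang–bang within $O(\ell)$ of $t_r$, and its switchings are at mutual distances $\gg r$. Each switching contributes $\frac12$ to $\mathfrak m_r^+$ or $\mathfrak m_r^-$. They therefore correspond one to one to the switchings of $w$. ∎

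### 6.3. The derivative of the optimal value

The following result needs no assumption on the structure of the solutions. We write $G^\pm=\max(\pm G,0)$.

**Theorem 6.2** *With the maximum taken over all solutions $\bar u$ of $P_0$,*

$$V'(0+)=-\max_{\bar u}\int_0^T\Big(\psi f_yf+G^+\bar u(1-\bar u)+\tfrac12G^-\big(1-\rho(\bar u)\big)^2\Big)dt.\tag{30}$$

*Proof.* Let solutions $u_r$ converge weakly to $\bar u$, which then solves $P_0$, and let $u_rMu_r\to\chi$ weakly. Apply (22) to the periodic extensions from fixed subintervals and shrink these to Lebesgue points. This gives $e(\bar u)\le\chi\le\bar u$. Since $\theta^2-e(\theta)=\frac12(1-\rho)^2$ and $\mathcal J_0(u_r)\ge V(0)$, formula (10) bounds the lower limit of $(V(r)-V(0))/r$ as required.

Conversely, fix a solution $\bar u$ and divide $[0,T]$ into cells of length comparable to $\ell=r^{2/3}$. Modify $\bar u$ only in cells that meet $\{0<\bar u<1\}$ in positive measure, and preserve its mean $\theta$ in each. If $G\ge0$ at the centre of the cell, use a single arc with $u=1$. Otherwise use full periods of $w_\theta(\cdot/r)$, and the constant $\theta$ on the remainder. The resulting controls $\tilde u$ converge weakly to $\bar u$, and

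$$\int G\,\tilde uM\tilde u\to\int\big(G^+\bar u-G^-e(\bar u)\big).$$

Each modified cell contains a zero of $\dot\sigma$, so $\dot\sigma=O(\ell)$ there. The primitive $Y$ of $\tilde u-\bar u$ is $O(\ell)$ and is supported in these cells. Integration by parts and Gronwall's inequality show that the undelayed state and adjoint change by $O(\ell)$ along the segment $u^\vartheta$ from $\bar u$ to $\tilde u$. Hence

$$\mathcal J_0(\tilde u)-V(0)=-\iint\dot\sigma_{0,u^\vartheta}Y\,dt\,d\vartheta=O(\ell^2)=o(r).$$

Now (10) gives the opposite inequality. ∎

Formal differentiation along $\bar u$ produces only the first term in (30).

## 7. Examples

### 7.1. Investment with a time lag

The dynamics below are a lagged form of the resource allocation model in Maurer, Osmolovskii (2003), with a different cost. For $0<c<T$,

$$\text{minimize}\quad\int_0^T(cu-\ln x)\,dt,\qquad\dot x(t)=x(t-r)u(t),\quad x_0=1 .$$

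For $r=0$ we have $\mathcal J_0(u)=\int(t-T+c)u\,dt$. The unique solution switches from $1$ to $0$ at $\tau=T-c$. It satisfies SSC with $D=1$ and $\Omega_0(m)=m^2$. Since $\sigma=\psi x+c$, we find $G(\tau)=-c$.

By Theorem 5.2, the delayed solution is unique for small $r$ in each of the following ranges:

| $c$ | number of switchings |
|---|---|
| $0<c<1$ | 1 |
| $1<c<1.618\ldots$ | 3 |
| $1.618\ldots<c<2.246\ldots$ | 5 |
| $2.246\ldots<c<2.879\ldots$ | 7 |

For $c=2$, the four short arcs have asymptotic lengths $0.4r,\ 0.8r,\ 0.8r,\ 0.4r$.

### 7.2. Regulation to a steady state

For $0<\theta<1$ and $c\ne0$,

$$\text{minimize}\quad\int_0^T\Big(cu+\tfrac12(x-1)^2\Big)dt-c\ln x(T),\qquad\dot x(t)=x(t-r)u(t)-\theta x(t),\quad x_0=1 .$$

For $r=0$ the cost equals $c\theta T+\frac12\int(x-1)^2dt$. The unique solution is the singular control $\bar u\equiv\theta$, with $x\equiv1$, $R=1$ and $G=-c$.

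This steady state is admissible, with the same cost, for every $r$. Nevertheless it is not optimal for small $r>0$, since (30) gives

$$V'(0+)=-\tfrac12cT(1-\rho(\theta))^2\quad(c>0),\qquad V'(0+)=-|c|T\theta(1-\theta)\quad(c<0).$$

For $\theta=\frac12$, Theorem 6.1 shows that the optimal controls are bang–bang on compact subintervals of $(0,T)$. Their arcs have asymptotic length $r/\sqrt2$ if $c>0$, and $(12|c|r^2)^{1/3}$ if $c<0$.

## 8. Conclusion

For scalar controls and a free endpoint, a regular switching is robust against a small state delay if $D+G>0$ and is not robust if $D+G<0$. This test uses only the undelayed extremal and can be evaluated together with the usual second order test. In the second case, formula (14) gives the new switching structure for all nonexceptional ratios. Formula (26) does the same inside singular arcs with $R>0$, $G\neq0$ and $0<\bar u<1$.

We have not treated the exceptional ratios, junctions of singular and bang arcs, or zeros of $G$ on a singular arc. Terminal constraints, vector controls and several delays are also outside the scope of this paper.
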